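\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Single cut and multicut SDDP with a limited pool of cuts: optimal tradeoffs between memory, work, and accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much accuracy is lost when Stochastic Dual Dynamic Programming (SDDP) can only store a limited number of cuts. The results cover single cut and multicut methods, with arbitrary rules for choosing trial points and for aggregating, deleting, and recomputing cuts. Consider linear or convex programs with $T$ stages, $n\geq 3$ state variables, and a fixed, sufficiently large number of realizations per stage. We prove that the best gap that can be guaranteed after computing $W$ cuts is of order
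\[
\frac{T\,S^{-2/n}}{\log W}\ \text{ with $S$ stored cuts in total},\qquad
\frac{T\,S^{-2/n}}{(\log W)^{1+2/n}}\ \text{ with $S$ stored cuts per stage}.
\]
This holds for $W$ ranging from a polynomial in $T$ and $S$ to an exponential in $T$, provided, for the first formula, that $S\geq(\log W)^2$. Capping the pool therefore turns the polynomial convergence rate of SDDP into a logarithmic one, whatever the cut selection strategy.

The lower bound applies to every strongly convex problem whose optimal state process spreads out. We also exhibit a linear program with one state variable whose cost-to-go functions have $N$ pieces. It is solved with $TN$ cuts if $N+1$ of them can be stored, but it requires $\exp(\Omega(T/\log N))$ cuts if only $0.99N$ can be stored.
\end{abstract}

\maketitle

\section{Introduction}

Nested decomposition \cite{birge}, its sampling-based version SDDP \cite{pereira}, and their multicut variants \cite{birgelouv} bound the cost-to-go functions of a multistage stochastic program from below by affine functions called cuts. Cuts accumulate along the iterations, and several strategies have been designed to discard some of them. Examples are the rule of \cite{rusz}, which keeps active cuts, the Territory algorithm \cite{pfeiffer}, Level 1 \cite{dematos}, and Limited Memory Level 1 \cite{guigues17}. Guigues and Bandarra \cite{gb} proved that a family of strategies containing the last two preserves finite convergence on linear programs. In their experiments, a small fraction of the cuts was often enough to define the subproblems. Their method nevertheless keeps all cuts in storage, and their proof bounds neither the number of iterations nor the number of selected cuts.

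Quantitative results are available when all cuts are kept. For a fixed state dimension $n$, the number of iterations needed to reach accuracy $\varepsilon$ is polynomial in $1/\varepsilon$ and in the number $T$ of stages. This was shown in \cite{lan,zhangsun} for deterministic choices of the trial points and in \cite{leclere} for random sampling. A lower bound of order $(T/\varepsilon)^{n/2-1}$ is given in \cite{zhangsun}. At the other extreme, a method that keeps two cuts per stage is analyzed in \cite{barros} for deterministic problems. Its complexity bound is free of $n$ but doubly exponential in $T$.

These works leave open the basic question about cut selection: \emph{how many cuts must be stored for the method to remain efficient?} Counting the affine pieces needed to approximate a cost-to-go function does not answer it. A cut stays valid after the cuts it was derived from are deleted, and deleted cuts can be recomputed. In fact, one stored cut per stage is enough to certify the optimal value exactly, in exponential time (Lemma \ref{lem:derive}). The answer must therefore be a tradeoff between memory and work. To our knowledge, no lower bound of this kind was known. Our contributions are as follows.
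\begin{itemize}
\item[(A)] We prove a lower bound on the gap between the optimal value and the bound computed by \emph{any} cut-based method, in terms of the number $S$ of cuts it stores and the number $W$ of cuts it computes (Theorem \ref{th:lower}). The bound holds instance by instance, for all strongly convex problems whose optimal state process spreads out.
\item[(B)] We describe a decomposition method that stores approximations only at checkpoint stages, and we bound its gap (Theorem \ref{th:check}). We also show that when the budget is given per stage, the checkpoints can be spread over the stages, which gains a factor $(\log W)^{2/n}$ (Theorem \ref{th:width}).
\item[(C)] For $n\geq3$ the bounds match up to constant factors, even for linear programs. This gives the two formulas of the abstract (Theorem \ref{th:main}), our main result. In particular, about $\varepsilon^{-n/2}$ cuts are enough to represent a cost-to-go function within $\varepsilon$, but with a pool of that size a gap $\varepsilon$ costs $2^{\Omega(T)}$ work. Polynomial work requires a pool of size $(T/\varepsilon)^{n/2}$, up to logarithmic factors.
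\item[(D)] For the finite convergence studied in \cite{gb}, we give a linear program on which the threshold between polynomial and exponential work is located to within one stored cut (Theorem \ref{th:threshold}).
\end{itemize}

The closest results come from pebble games, where superpolynomial time--space tradeoffs are known for stacks of highly connected graphs \cite{paultarjan,lengauer}; see also \cite{savage} for the graph of the fast Fourier transform and \cite{ren} for stacked expanders. We borrow from them the view of stored intermediate results as pebbles. Cuts differ from pebbles in three ways: they range over a continuum, they can be averaged, and they only need to be accurate on average. We handle this by turning a run into a random walk on its cuts, and by counting how much the end of the walk reveals about its earlier positions. Other borrowed ideas are credited where they are used.

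Section \ref{sec:problem} states the problem. Section \ref{sec:algo} defines cut-based methods and presents the method with checkpoints. The bounds are proved in Section \ref{sec:analysis} and applied to two inventory models in Section \ref{sec:appli}. A geometric lemma is proved in the Appendix.

The norm $\|\cdot\|$ is Euclidean, $\log$ is the logarithm in base $2$, and $\mathbf{e}_j$ is the $j$-th unit vector. Balls are centered at the origin when they describe sets of states or of slopes.

\section{Problem formulation and assumptions}\label{sec:problem}

Let $X\subset\R^n$ be compact and convex and let $x_0\in X$. At stage $t=1,\ldots,T$, we observe $\xi_t\in\{1,\ldots,M\}$, where $M\geq2$, choose $x_t\in X$, and pay $f_{t\xi_t}(x_{t-1},x_t)$. The functions $f_{tj}:X\times X\to\R\cup\{+\infty\}$ include the constraints and the minimization over local variables. With $p_{tj}=\Prob(\xi_t=j)>0$ and $p_t=(p_{tj})_j$, define
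\[
(\cB_{tj}V)(x)=\inf_{y\in X}\ f_{tj}(x,y)+V(y),\qquad \cB_tV=\sum_{j=1}^Mp_{tj}\cB_{tj}V .
\]
These operators are monotone and commute with the addition of constants. The dynamic programming equations read
\[
\cQ_{T+1}\equiv0,\qquad \mathfrak{Q}_t(\cdot,j)=\cB_{tj}\cQ_{t+1},\qquad \cQ_t=\cB_t\cQ_{t+1},
\]
and the optimal value is $\cQ_1(x_0)$. The problem is \emph{linear} if $X$ is a polytope and the $f_{tj}$ are polyhedral. Let $\cV_L$ be the set of real-valued convex $L$-Lipschitz functions on $X$. We assume throughout:
\begin{itemize}
\item[(H1)] The random variables $\xi_1,\ldots,\xi_T$ are independent.
\item[(H2)] The set $X$ lies in the ball of radius $R$, the functions $f_{tj}$ are convex and lower semicontinuous, and every $\cB_{tj}$ maps $\cV_L$ into $\cV_L$.
\end{itemize}
The last condition holds, for instance, if $f_{tj}$ is finite and $L$-Lipschitz in its first argument.

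Every $V\in\cV_L$ extends to a convex $L$-Lipschitz function on $\R^n$, namely $\min_{y\in X}V(y)+L\|\cdot-y\|$. Hence $V$ has a \emph{tangent} at each $x\in X$, by which we mean an affine minorant that is exact at $x$ and whose slope has norm at most $L$.

We fix minimizers $y_{tj}(x)$ of $f_{tj}(x,\cdot)+\cQ_{t+1}$ over $X$, and call the Markov chain $x_t=y_{t\xi_t}(x_{t-1})$ the \emph{optimal chain}.

\section{Algorithms}\label{sec:algo}

\subsection{Cut-based methods}

A \emph{cut} of stage $t$ is a triple $c=(t,w_c,\ell_c)$, where $w_c\in\R^M$ is a probability vector and $\ell_c$ is an affine function. It stands for the inequality $\ell_c\leq\sum_jw_c(j)\mathfrak{Q}_t(\cdot,j)$. It is a \emph{single cut} if $w_c=p_t$. A \emph{pool} $\cP$ is a finite collection of cuts. It provides the approximations $\cQ^{\cP}_{T+1}\equiv0$ and
\begin{equation}\label{eq:model}
\cQ_t^{\cP}(y)=\max\Big\{\sum_c\alpha_c\ell_c(y)\;:\;\alpha\geq0,\ \sum_c\alpha_cw_c=p_t\Big\},
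\end{equation}
where the sums run over the cuts of stage $t$ in $\cP$ and $\max\emptyset=-\infty$. A \emph{fresh cut} for $\cP$ is a cut $(t,\mathbf{e}_j,\ell)$ such that $\cQ_{t+1}^{\cP}$ is finite and $\ell\leq\cB_{tj}\cQ^{\cP}_{t+1}$ on $X$.

\begin{definition}
A \emph{run} with \emph{work} $W$ starts from $\cP_0=\emptyset$ and performs steps $k=1,\ldots,W$. Step $k$ creates a cut $c_k$ as a convex combination of finitely many cuts of a common stage, each of which either belongs to $\cP_{k-1}$ or is fresh for $\cP_{k-1}$. It then chooses a pool $\cP_k\subseteq\cP_{k-1}\cup\{c_k\}$.

The \emph{memory} of the run is the largest size of a pool. Its \emph{width} is the largest number of cuts of one stage in a pool. Its \emph{gap} is $\cQ_1(x_0)-\cQ_1^{\cP_W}(x_0)$.
\end{definition}

Convex combinations apply to both $w$ and $\ell$. Cuts are identified by the step that creates them, so a recomputed cut is a new cut. By induction all cuts are valid, and the gap is nonnegative. The usual stopping criterion of SDDP compares the lower bound $\cQ_1^{\cP_W}(x_0)$ with an estimate of the cost of a policy \cite{shapiro,gb}, so it requires a small gap.

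\begin{example}[Single cut and multicut SDDP]
If all stored cuts are single cuts, \eqref{eq:model} is their maximum. A backward pass of SDDP consists of $T$ steps, each of which averages $M$ fresh cuts. If all stored cuts have weights of the form $\mathbf{e}_j$, then \eqref{eq:model} is the multicut approximation, and a backward pass consists of $MT$ steps. Partial aggregation over the realizations, valid inexact cuts, and the aggregated cuts of \cite{barros} are also covered.
\end{example}

\begin{remark}
Forward passes and all computations used to choose trial points or to select cuts are free, and they may use complete knowledge of the problem. Our lower bounds hold for every run, hence for every realization of a randomized method. A cut that is left out of the subproblems but archived for later use, as in \cite{gb}, belongs to the pool. Initial cuts must be derived like the others, since otherwise the optimal value itself could serve as an initial bound. The usual initial cuts, obtained by adding lower bounds on the stage costs, take at most $MT$ steps.
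\end{remark}

\begin{lemma}\label{lem:derive}
Let $V\in\cV_L$.
\begin{itemize}
\item[(i)] If $\ell$ is affine and $\ell\leq\cB_tV$, there are affine functions $\ell_j,\ell_j'$ such that $\ell=\sum_jp_{tj}\ell_j$, $\ell_j\leq\cB_{tj}\ell_j'$, $\ell_j'\leq V$ on $X$, and $\|\nabla\ell_j'\|\leq L$.
\item[(ii)] Let $t<u$. Assume that $V$ is a maximum of stored single cuts of stage $u$, or that $u=T+1$ and $V\equiv0$. Then any affine minorant of $\cB_t\cdots\cB_{u-1}V$ can be added to the pool as a single cut in at most $2M^{u-t}$ steps. At most one additional cut is stored for each of the stages $t,\ldots,u-1$.
\end{itemize}
In particular, there is a run with gap $0$, width $1$, memory at most $T$, and work at most $2M^T$.
\end{lemma}

\begin{proof}
(i) Let $x^*$ minimize $\cB_tV-\ell$ over $X$. Apply the optimality condition and the sum rule to the Lipschitz extensions of the functions $\cB_{tj}V$. This gives tangents $\ell_j^0$ of these functions at $x^*$ such that $\ell^0:=\sum_jp_{tj}\ell_j^0-\ell\geq0$ on $X$. Put $\ell_j=\ell_j^0-\ell^0$, so that $\ell_j\leq\cB_{tj}V$. The concave function $y\mapsto\sup_{x\in X}[\ell_j(x)-f_{tj}(x,y)]$, extended by $-\infty$ outside $X$, lies below the Lipschitz extension of $V$. By the sandwich theorem an affine function $\ell_j'$ lies between the two, and it has the required properties.

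(ii) If $u=t+1$, the cuts $(t,\mathbf{e}_j,\ell_j)$ are fresh and one step suffices. Otherwise apply (i) to $\cB_{t+1}\cdots\cB_{u-1}V$ and treat $j=1,\ldots,M$ in turn. First derive $\ell_j'$ recursively. Then, in one step, combine the fresh cut $(t,\mathbf{e}_j,\ell_j)$ with the stored weighted average of the previous ones, and delete both that average and $\ell_j'$. The number $a_d$ of steps for $u-t=d$ satisfies $a_1=1$ and $a_d\leq M(a_{d-1}+1)$. Hence $a_d\leq2M^d-2$.
\end{proof}

\subsection{Decomposition with checkpoints}\label{sec:check}

The method below interpolates between a backward recursion and the exhaustive recursion of Lemma \ref{lem:derive}. It stores a global approximation every $s$ stages and recomputes the cuts of the other stages when they are needed. To avoid solving large extensive forms, it uses the following version of the center of gravity method.

\begin{lemma}\label{lem:cog}
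Let $V\in\cV_L$. Assume that an oracle returns, for $y\in X$, an affine function $\ell\leq V$ with $\|\nabla\ell\|\leq L$ and $\ell(y)\geq V(y)-\eta$. Let $g$ be proper, convex, and lower semicontinuous on $X^m$, let $\pi\in\R^m$ be a probability vector, and put $\Phi_U(y)=g(y)+\sum_i\pi_iU(y_i)$. For $0<\delta\leq LR$, at most $m(2+3nm\ln(4LR/\delta))$ calls suffice to ensure that the maximum $U$ of the returned functions satisfies
\[
\min\Phi_U\geq\min\Phi_V-\eta-2\delta .
\]
\end{lemma}

\begin{proof}
For every $U\in\cV_L$, the compact convex set $K=\{g\leq\min g+2LR\}$ contains the minimizers of $\Phi_U$, and $\Phi_U$ varies by at most $4LR$ on $K$. Take $y^1\in K$. In round $k$, call the oracle at the $m$ components of $y^k$, and let $U_k$ be the maximum of the functions returned so far. Put $v_k=\min_{i\leq k}\Phi_{U_i}(y^i)$, so that $v_k\geq\min\Phi_V-\eta$. Stop if $\min\Phi_{U_k}\geq v_k-2\delta$.

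Otherwise, the set $K_k=\{y\in K:\Phi_{U_k}(y)\leq v_k-\delta\}$ contains a homothetic copy of $K$ with ratio $\delta/(4LR)$. Let $y^{k+1}$ be its centroid. The next set $K_{k+1}$ is a convex subset of $K_k$ that does not contain $y^{k+1}$. By Gr\"unbaum's inequality \cite{grunbaum}, $\vol K_{k+1}\leq(1-1/e)\vol K_k$, volumes being taken in the affine hull of $K$. If round $k$ is not the last, we thus have $(\delta/(4LR))^{nm}\leq(1-1/e)^{k-1}$, which gives the bound.
\end{proof}

The method has two integer parameters $S$ and $s$, with $S\geq3\cdot2^n$.

\medskip
\noindent\textbf{Step 1: Initialization.} Put $N=\lfloor S/3\rfloor$, $\delta=LRS^{-2/n}/s$, and $\Lambda=\ln(4LR/\delta)$. Let $d\geq1$ be the smallest integer such that $\bar m:=M^d\geq\Lambda$. Let $Z$ be a set of at most $N$ points such that every point of the ball of radius $2R$ is within $8RN^{-1/n}$ of $Z$. Such a set exists by the volume bound on nets. Set $u=T+1$ and $\widehat V_u\equiv0$.

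\medskip
\noindent\textbf{Step 2: Oracles for the current block.} Put $t=\max(1,u-s)$ and $J=\lceil(u-t)/d\rceil$. For $i=0,\ldots,J$ let $u_i=\max(t,u-id)$. The functions $V_r=\cB_r\cdots\cB_{u-1}\widehat V_u$, $t\leq r<u$, are not stored. For $i=1,\ldots,J$, an oracle $\cO_i$ produces at $x\in X$ a single cut below $V_{u_i}$ as follows.

If $i=1$, let $U=\widehat V_u$. If $i>1$, consider the scenarios of stages $u_i,\ldots,u_{i-1}-1$, of which there are at most $\bar m$. Let $\pi$ be the vector of their probabilities. Let $g(y)$ be the least expected cost of these stages from $x$ when the final states in these scenarios are the components of $y$. Compute $U$ by Lemma \ref{lem:cog} with oracle $\cO_{i-1}$.

In both cases, use Lemma \ref{lem:derive} to add a tangent of $\cB_{u_i}\cdots\cB_{u_{i-1}-1}U$ at $x$. If $i>1$, delete the cuts that form $U$.

\medskip
\noindent\textbf{Step 3: Checkpoint.} For each $z\in Z$, apply Lemma \ref{lem:cog} with oracle $\cO_J$, $m=1$, and $g_z(y)=\frac{L}{2R}\|y-z\|^2$. Replace the resulting cuts by one convex combination $\ell_z$ of them such that $\min_X(g_z+\ell_z)=\min_X(g_z+U)$. This combination exists by the minimax theorem. Put $\widehat V_t=\max_{z\in Z}\ell_z$ and delete the cuts of stage $u$.

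\medskip
\noindent\textbf{Step 4.} If $t=1$, stop. Otherwise set $u\leftarrow t$ and return to Step 2.

\medskip
For $s\leq\sqrt S$, every optimization problem in this method involves only $O(M\log S)$ nodes of the scenario tree.

\section{Complexity analysis}\label{sec:analysis}

\subsection{Lower bounds}

Fix a run with a finite gap. Let $\gamma=(t,\mathbf{e}_j,\ell_\gamma)$ be a fresh cut used in step $k$. By the minimax theorem \cite{sion}, there are weights $\alpha^\gamma$, feasible in \eqref{eq:model} for $\cQ_{t+1}^{\cP_{k-1}}$, such that
\begin{equation}\label{eq:residual}
r_\gamma(x,y):=f_{tj}(x,y)+\sum_c\alpha^\gamma_c\ell_c(y)-\ell_\gamma(x)\geq0\qquad\text{for all }x,y\in X .
\end{equation}
The sum is absent if $t=T$. Let $\alpha^0$ be optimal weights for $\cQ_1^{\cP_W}(x_0)$. Observe that feasible weights in \eqref{eq:model} add up to one.

We define a random walk on the cuts of the run. It starts at $c\in\cP_W$ with probability $\alpha^0_c$. From a cut $c_k$, it moves to one of the cuts combined in step $k$, the coefficients of the combination being the probabilities. From a fresh cut $\gamma$ of stage $t<T$, it moves to $c$ with probability $\alpha_c^\gamma$. It stops at a fresh cut of stage $T$.

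The indices of the visited cuts $c_k$ decrease, so the walk visits exactly one fresh cut $\gamma_t$ of each stage $t$. Let $\tau_t$ be the step in which $\gamma_t$ was used, so that $W\geq\tau_1>\cdots>\tau_T\geq1$. Let $\xi_t$ be the realization to which $\gamma_t$ refers, and put
\[
x_t=y_{t\xi_t}(x_{t-1}),\qquad r_t=r_{\gamma_t}(x_{t-1},x_t)\geq0 .
\]

\begin{lemma}\label{lem:walk}
The walk has the following properties.
\begin{itemize}
\item[(i)] Given the path up to $\gamma_{t-1}$, the law of $\xi_t$ is $p_t$. In particular, $(x_t)$ is the optimal chain.
\item[(ii)] The gap of the run equals $\E\sum_{t=1}^Tr_t$.
\item[(iii)] If $t\leq u$ and $\theta$ is an integer with $\tau_u\leq\theta\leq\tau_t$, then the walk visits a cut of $\cP_\theta$ whose stage lies in $\{t,\ldots,u\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction on $k$, if the walk is at a cut $c_k$ of stage $t$, the conditional expectation of $(\mathbf{e}_{\xi_t},\ell_{\gamma_t})$ is $(w_{c_k},\ell_{c_k})$. The constraint in \eqref{eq:model} then gives (i). It also follows that
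\[
\E r_t=\E f_{t\xi_t}(x_{t-1},x_t)+\E\ell_{\gamma_{t+1}}(x_t)-\E\ell_{\gamma_t}(x_{t-1}),
\]
where $\ell_{\gamma_{T+1}}\equiv0$, and that $\E\ell_{\gamma_1}(x_0)=\cQ_1^{\cP_W}(x_0)$. Summing over $t$ gives (ii).

For (iii), follow the walk from $c_{\tau_t}$ to $c_{\tau_u}$ and let $c_i$ be the first cut met with $i\leq\theta$. Either $c_i$ is the starting point of the walk and belongs to $\cP_W$, or the previously visited cut $c_k$ has $k>\theta$ and $c_i\in\cP_{k-1}$. A deleted cut never returns to the pool, so $c_i\in\cP_\theta$.
\end{proof}

The telescoping sum in (ii) is analogous to the gap identities of \cite{efroni,leclere}. Here it follows the optimal policy, and it involves cuts that may have been deleted long before the end of the run.

Next we formalize the idea that $S$ small sets cannot capture the optimal chain, even if one bit of information about it is revealed from time to time.

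\begin{definition}\label{def:spread}
Let $\cG$ be a family of subsets of $\R^n$, let $0<q\leq1/2$, and let $\omega\geq0$. The optimal chain is \emph{spreading} with parameters $(\cG,S,q,\omega,\kappa,t_0)$ if there are sets $\cD_t$, $t_0\leq t\leq T$, of finitely supported laws on $X$ such that, whenever the stages involved are at most $T$:
\begin{itemize}
\item[(a)] the law of $x_{t_0}$ is in $\cD_{t_0}$, and one transition maps $\cD_t$ into $\cD_{t+1}$;
\item[(b)] if $\mu\in\cD_t$ and $\nu$ is a law with $\nu\leq\mu/q$, then $\kappa$ transitions map $\nu$ into $\cD_{t+\kappa}$;
\item[(c)] if the chain starts at time $t$ from a law in $\cD_t$, then for any list of at most $S$ pairs $(u_i,G_i)$ with $u_i\geq t$ and $G_i\in\cG$, we have $\Prob(\exists i:x_{u_i}\in G_i)\leq\omega$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:simple}
Assume that $\Prob(x_{t+\kappa}\in G\mid x_t=x)\leq\omega/S$ for all $t$, $x\in X$, and $G\in\cG$. Then the chain is spreading for every $q$, with $t_0=\kappa$. It suffices to take for $\cD_t$ the laws obtained in $\kappa$ transitions from a finitely supported law at time $t-\kappa$.
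\end{remark}

For a cut $c=c_k$ of stage $t$, define
\[
\rho_c(x)=\E\,r_\gamma(x,y_{tj}(x)),
\]
where $\gamma=(t,\mathbf{e}_j,\ell_\gamma)$ is the first fresh cut reached by a walk started at $c$. Given $\delta\geq0$, the \emph{territory} of $c$ is the set of points $x$ such that $\Prob(x_{t-1}=x)>0$ and $\rho_c(x)\leq\delta$. A visit to $c$ is \emph{bad} if $x_{t-1}$ is outside the territory of $c$. The following lemma is the core of the paper.

\begin{lemma}\label{lem:key}
Assume that the optimal chain is spreading with parameters $(\cG,S,q,\omega,\kappa,t_0)$, and that every territory is contained in a member of $\cG$. Let $a\geq t_0$, $m\geq1$, and $a'=a+(\kappa+1)m\leq T$. Assume that every pool contains at most $S$ cuts of stages $a+1,\ldots,a'$. Then the probability $\varrho$ of a bad visit in these stages satisfies
\begin{equation}\label{eq:key}
\varrho\geq1-q-\omega-\frac{\log W}{m\log\frac1{1-q}} .
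\end{equation}
Moreover $\E\sum_{t=a+1}^{a'}r_t\geq\delta\varrho$, with strict inequality if $\varrho>0$.
\end{lemma}

\begin{proof}
For the last statement, condition on the path up to the first bad visit in stages $a+1,\ldots,a'$. If this is a visit to a cut $c$ of stage $t$, the conditional expectation of $r_t$ is $\rho_c(x_{t-1})>\delta$. We now prove \eqref{eq:key}.

\smallskip
\noindent\textbf{a. Splitting the time of the run.} Put $t_i=a+1+(i-1)(\kappa+1)$ for $i=1,\ldots,m$. We define integers $\theta_i$ and bits $\zeta_i$ recursively. Given $\zeta_{<i}=(\zeta_1,\ldots,\zeta_{i-1})$, let $\theta_i=\theta_i(\zeta_{<i})$ satisfy
\[
\Prob(\tau_{t_i}<\theta_i\mid\zeta_{<i})\leq q\leq\Prob(\tau_{t_i}\leq\theta_i\mid\zeta_{<i}).
\]
Set $\zeta_i=0$ if $\tau_{t_i}<\theta_i$ and $\zeta_i=1$ if $\tau_{t_i}>\theta_i$. Break ties with independent randomness so that $\Prob(\zeta_i=0\mid\zeta_{<i})=q$.

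The bits $\zeta_1,\ldots,\zeta_i$ depend only on this randomness and on the path up to $\gamma_{t_i}$. By Lemma \ref{lem:walk}(i), conditioning on them does not change the transitions of the chain after stage $t_i$. We claim that the law of $x_{t_i-1}$ given $\zeta_{<i}$ is in $\cD_{t_i-1}$. For $i=1$ this follows from (a). If it holds for $i$, the law $\mu$ of $x_{t_i}$ given $\zeta_{<i}$ is in $\cD_{t_i}$. Both values of $\zeta_i$ have conditional probability at least $q$, so conditioning also on $\zeta_i$ gives a law $\nu\leq\mu/q$. Since $t_{i+1}-1=t_i+\kappa$, property (b) gives the claim for $i+1$.

\smallskip
\noindent\textbf{b. The walk rarely crosses a threshold.} Suppose that $\zeta_i=1$ and $\tau_{a'}\leq\theta_i$. Then $\tau_{a'}\leq\theta_i\leq\tau_{t_i}$. By Lemma \ref{lem:walk}(iii), the walk visits a cut $c\in\cP_{\theta_i}$ of some stage $u\in\{t_i,\ldots,a'\}$. Either this visit is bad, or $x_{u-1}$ lies in the territory of $c$. Given $\zeta_{<i}$, the pool $\cP_{\theta_i}$ is fixed and contains at most $S$ cuts of these stages. By the claim and (c), the second alternative has probability at most $\omega$. Therefore $\Prob(\tau_{a'}>\theta_i)\geq1-q-\omega-\varrho$. The number $F$ of indices $i$ with $\tau_{a'}>\theta_i$ thus satisfies
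\begin{equation}\label{eq:Flower}
\E F\geq m(1-q-\omega-\varrho).
\end{equation}

\smallskip
\noindent\textbf{c. Counting the steps.} For a fixed $k\in\{1,\ldots,W\}$, let
\[
Y_k=\prod_{i\,:\,k>\theta_i}\frac{\zeta_i}{1-q}.
\]
Since $\theta_i$ is a function of $\zeta_{<i}$ and $\E[\zeta_i\mid\zeta_{<i}]=1-q$, we have $\E Y_k=1$. If $\tau_{a'}>\theta_i$, then $\tau_{t_i}>\theta_i$ and $\zeta_i=1$. Hence $Y_k=(1-q)^{-F}$ on the event $\{\tau_{a'}=k\}$. By Jensen's inequality,
\[
(1-q)^{-\E F}\leq\E(1-q)^{-F}\leq\sum_{k=1}^W\E Y_k=W .
\]
Together with \eqref{eq:Flower}, this is \eqref{eq:key}.
\end{proof}

Territories are small under the following assumption:
\begin{itemize}
\item[(H3)] There is $\sigma>0$ such that all functions $(x,y)\mapsto f_{tj}(x,y)-\frac\sigma2\|x\|^2$ are convex.
\end{itemize}

\begin{theorem}\label{th:lower}
Let (H1), (H2), and (H3) hold. Assume that the optimal chain is spreading with parameters $(\cG_h,S,\frac12,\frac18,\kappa,t_0)$, where $\cG_h$ is the family of closed balls of radius $h$ with arbitrary centers. Let $W\geq2$ and $K=(\kappa+1)\lceil8\log W\rceil$. Consider a run with work at most $W$ in which every pool contains at most $S$ cuts of any $K$ consecutive stages. Then its gap is at least
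\[
\frac{\sigma h^2}{8}\Big\lfloor\frac{T-t_0}{K}\Big\rfloor .
\]
\end{theorem}

\begin{proof}
We may assume that the gap is finite. Let $(z_\gamma,z'_\gamma)$ minimize $r_\gamma$ over $X\times X$. By \eqref{eq:residual} and (H3), $r_\gamma(x,y)\geq\frac\sigma2\|x-z_\gamma\|^2$. Jensen's inequality gives $\rho_c(x)\geq\frac\sigma2\|x-\E z_\gamma\|^2$, where $\gamma$ is the first fresh cut reached from $c$. For $\delta=\sigma h^2/2$, every territory is therefore contained in a ball of radius $h$.

Apply Lemma \ref{lem:key} with $m=\lceil8\log W\rceil$ to $\lfloor(T-t_0)/K\rfloor$ disjoint windows of $K$ stages. In each window $\varrho\geq1-\frac12-\frac18-\frac18=\frac14$. Each window thus contributes at least $\delta/4$ to the sum in Lemma \ref{lem:walk}(ii).
\end{proof}

\subsection{Upper bounds}

\begin{theorem}\label{th:check}
Let (H1) and (H2) hold. There is $S_0=S_0(n,M)$ such that for $S\geq S_0$ and $1\leq s\leq\sqrt S$, the method of Section \ref{sec:check} has memory at most $S$, work at most $TS^2(7nM^3)^s$, and gap at most $514\,LR\lceil T/s\rceil S^{-2/n}$.
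\end{theorem}

\begin{proof}
\textbf{a. Gap.} In Step 2 we have $\min\Phi_U=(\cB_{u_i}\cdots\cB_{u_{i-1}-1}U)(x)$ for every $U\in\cV_L$. By Lemma \ref{lem:cog} and induction, $\cO_i$ is an oracle for $V_{u_i}$ with error $2\delta(i-1)$. Consequently $\ell_z\leq V_t$ and $\min_X(g_z+\ell_z)\geq\min_X(g_z+V_t)-2\delta s$.

We now use Dudley's argument \cite{dudley}. Let $x\in X$, let $\beta$ be the slope of a tangent of $V_t$ at $x$, and let $z\in Z$ be within $8RN^{-1/n}$ of $z^*=x+(R/L)\beta$. Replacing $V_t$ by this tangent and minimizing over $\R^n$ gives
\[
\min_X(g_z+V_t)\geq V_t(x)+g_z(x)-\frac L{2R}\|z-z^*\|^2 .
\]
Since $N\geq S/4$ for large $S$, it follows that
\[
\ell_z(x)\geq V_t(x)-32LRN^{-2/n}-2\delta s\geq V_t(x)-514LRS^{-2/n}.
\]
The operators $\cB_r$ are monotone and commute with constants, so the errors of the $\lceil T/s\rceil$ blocks add up.

\smallskip
\noindent\textbf{b. Work and memory.} We have $\Lambda\leq\bar m\leq M\Lambda$ and $\Lambda\leq\ln(4S^3)$. Each use of Lemma \ref{lem:cog} makes at most $5n\bar m^3$ calls. Each use of Lemma \ref{lem:derive} takes at most $2\bar m$ steps. By induction, a call to $\cO_i$ takes at most $(7n\bar m^3)^i$ steps. Since $J+1\leq s/d+2$, a block takes at most
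\[
N(7n\bar m^3)^{J+1}\leq N(7n\bar m^3)^2(7nM^3)^s
\]
steps, which is at most $S^2(7nM^3)^s$ for large $S$. The pool holds at most $2N$ cuts for the two checkpoints, $5n\bar m^3$ cuts for each level of the recursion, and $s$ cuts for Lemma \ref{lem:derive}. The total is at most $2S/3+(\sqrt S+1)(5n\bar m^3+1)$, which is at most $S$ for large $S$.
\end{proof}

With a budget of $S$ cuts per stage, this method leaves most of the budget unused. We can do better by storing at each stage a random part of a finer approximation. For a convex function $g$, call \emph{tolerance} of a simplex with vertices $\beta^0,\ldots,\beta^n$ the maximum over probability vectors $\alpha$ of the Jensen gap $\sum_i\alpha_ig(\beta^i)-g(\sum_i\alpha_i\beta^i)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:cover}
There are constants $C_n$ and $N_n$ with the following property. If $g:\R^n\to\R$ is convex and $R$-Lipschitz and $N\geq N_n$, then the ball of radius $L$ is covered by at most $N$ simplices with tolerance at most $C_nLRN^{-2/n}$.
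\end{lemma}

\begin{theorem}\label{th:width}
Let (H1) and (H2) hold. There are constants $C_n'$ and $S_1(n)$ such that for $S\geq S_1(n)$ and $s=2^I-1$ with $I\geq1$, there is a run with width at most $S$, work at most $2TSM^{2s}$, and gap at most $C_n'LR\lceil T/s\rceil(Ss)^{-2/n}$.
\end{theorem}

\begin{proof}
\textbf{a. Two operations on slopes.} The conjugate $\cQ_t^*(\beta)=\max_{x\in X}\langle\beta,x\rangle-\cQ_t(x)$ is convex and $R$-Lipschitz. The highest affine minorant of $\cQ_t$ with slope $\beta$ is $\ell_{t,\beta}=\langle\beta,\cdot\rangle-\cQ_t^*(\beta)$. We say that the single cut $\ell_{t,\beta}-\eta$ has \emph{defect} $\eta$.

By Lemma \ref{lem:derive}(i), every slope $\beta$ of stage $t<T$ has \emph{successors} $\beta_1,\ldots,\beta_M$, of norm at most $L$, with the following property. Single cuts of stage $t+1$ with slopes $\beta_j$ and defects $\eta_j$ yield a single cut of stage $t$ with slope $\beta$ and defect $\sum_jp_{tj}\eta_j$. At stage $T$, defect $0$ is obtained in one step.

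Moreover, if $\beta=\sum_i\alpha_i\beta^i$, we may average single cuts of stage $t$ with slopes $\beta^i$ and defects $\eta^i$. The result has slope $\beta$, and its defect is $\sum_i\alpha_i\eta^i$ plus the Jensen gap of $\cQ_t^*$.

\smallskip
\noindent\textbf{b. Marked simplices.} Split the stages into consecutive blocks of length $s$. Split each block into phases $i=1,\ldots,I$ of lengths $s_i=2^{I-i}$. The last block is truncated at $T$. Put $S'=\lfloor(S-1)/(n+1)\rfloor$. For each stage $t$ in phase $i$, apply Lemma \ref{lem:cover} to $\cQ_t^*$ with $N=S's_i/3$. The tolerances are at most $\delta_i=C_nLR(S's_i/3)^{-2/n}$, and $\delta_i\leq4^{i-1}\delta_1$. If $i<I$, mark $S'$ simplices of the cover, drawn uniformly and independently. If $i=I$, mark all of them.

Consider the following process. It enters stage $1$ with the slope of a tangent of $\cQ_1$ at $x_0$. Suppose that it enters stage $t$ with slope $\beta$. If it has not yet been rounded in the current block and $\beta$ lies in a marked simplex of stage $t$, it is \emph{rounded}: $\beta$ is replaced by a random vertex of the first such simplex, drawn according to the barycentric coordinates of $\beta$. In all cases it then moves to successor $j$ with probability $p_{tj}$. It is rounded exactly once in each complete block.

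\smallskip
\noindent\textbf{c. The run.} For $t=T,\ldots,1$, we compute and keep one single cut for each vertex of each marked simplex of stage $t$. We obtain it by a depth-first recursion on successors, as in Lemma \ref{lem:derive}(ii). A branch stops at stage $T$, or at the first stage of the next block where its slope lies in a marked simplex. In the second case the cut is an average of cuts that are already stored. Finally, we compute a cut with the initial slope in the same way, stopping the branches in the first block.

Each recursion spans at most $2s$ stages and takes at most $2M^{2s}$ steps. Each stage holds at most $S-1$ permanent cuts and one temporary cut. This gives the bounds on work and width. By \textbf{a}, the gap is at most the expected sum of the Jensen gaps at the roundings of the process.

\smallskip
\noindent\textbf{d. Averaging over the marks.} The slope entering stage $t$ has norm at most $L$. This slope and the past of the process are independent of the marks of stage $t$. In phase $i<I$, the slope therefore misses all marked simplices with conditional probability at most $(1-3/(S's_i))^{S'}\leq e^{-3/s_i}$. So the process reaches phase $i$ of a block without being rounded in that block with probability at most $e^{-3(i-1)}$. The expected loss per block is at most $\delta_1\sum_{i\geq0}(4e^{-3})^i\leq2\delta_1$. For some choice of the marks the gap is thus at most $2\lceil T/s\rceil\delta_1$. Since $s_1\geq s/2$, this proves the theorem.
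\end{proof}

\begin{remark}
The run in Theorem \ref{th:width} is defined from the true cost-to-go functions. Its role is to show that the lower bound below cannot be improved for cut-based methods. The method of Theorem \ref{th:check} needs no such knowledge.
\end{remark}

\subsection{The optimal tradeoff}

With a fixed number of realizations, Remark \ref{rem:simple} requires $\kappa$ to be at least of order $\log S$. To obtain matching bounds we construct a chain with $\kappa=1$. We use the following theorem, due to Margulis \cite{margulis} and Sullivan \cite{sullivan} for $n\geq5$ and to Drinfeld \cite{drinfeld} for $n=3,4$: \emph{for $n\geq3$, there is a finite set of rotations of $\R^n$ whose averaging operator has norm less than $1$ on the mean zero functions in $L^2$ of the unit sphere.} The use of such a spectral gap to smooth random similarities is due to Lindenstrauss and Varj\'u \cite{lv}.

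\begin{lemma}\label{lem:chain}
Let $n\geq3$. There are an integer $M_n$, probabilities $p_j>0$, rotations $O_j$, and vectors $b_j$, $j=1,\ldots,M_n$, with $\|b_j\|\leq1$ and $\sum_jp_jO_j^\top b_j=0$, such that the following holds. For every $S\geq1$, the chain
\begin{equation}\label{eq:chain}
x_0=0,\qquad x_t=\tfrac12(O_{\xi_t}x_{t-1}+b_{\xi_t})
\end{equation}
on the unit ball is spreading with parameters $(\cG_h,S,\frac12,\frac18,1,t_0)$, where $h=S^{-1/n}/60$ and $t_0=\lceil\log(1/h)\rceil$.
\end{lemma}

\begin{proof}
\textbf{a. Construction.} Let $v$ be the volume of the unit ball and put $D=3^n/v$. Let $\psi\leq D$ be a smooth radial probability density supported in the ball of radius $1/2$. On $L^2(\R^n)$, let $\Pi$ be the average over all rotations, let $C_\nu$ be the convolution with a law $\nu$, and let $(\Upsilon u)(x)=2^nu(2x)$.

Fix $\epsilon>0$. By taking a power of the operator in the theorem above and applying it on each sphere, we obtain an average $A$ over finitely many rotations with $\|A-\Pi\|\leq\epsilon$.

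Let $\rho$ be the norm of a random vector with density $\psi$. For even $k$ put $\rho_k=\lceil k\rho\rceil/k\leq1/2$, and let $\nu$ be the law of $\pm\rho_k\mathbf{e}_1$ with an independent fair sign. Then $\Pi C_\nu\Pi=C_{\bar\nu}\Pi$, where $\bar\nu$ is the average of $\nu$ over all rotations. The Fourier transforms of $\bar\nu$ and $\psi$ are $\E\chi(\rho_k\,\cdot)$ and $\E\chi(\rho\,\cdot)$, where $\chi$ is the transform of the uniform law on the unit sphere. The function $\chi$ is continuous and vanishes at infinity, so $\|\chi(\rho_k\,\cdot)-\chi(\rho\,\cdot)\|_\infty\to0$ whenever $\rho>0$. By dominated convergence, $\|C_{\bar\nu}-C_\psi\|\leq\epsilon$ for large $k$. Then $AC_\nu A-C_\psi\Pi$ has norm at most $3\epsilon$ on $L^2$. This operator commutes with radial Fourier multipliers, so the same bound holds on the Sobolev space $H^n(\R^n)$.

The operator $P=AC_\nu A\Upsilon$ maps the density of $x$ to that of $O'(O''x/2+b')$. Here $O'$ and $O''$ are drawn from the rotations defining $A$, $b'$ has law $\nu$, and the three are independent. This is a transition of the form \eqref{eq:chain}, with $O=O'O''$ and $b=2O'b'$. Since $\nu$ is symmetric, $\E O^\top b=0$.

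\smallskip
\noindent\textbf{b. Smoothing.} Write $P=P_0+E$ with $P_0=C_\psi\Pi\Upsilon$. As $\Upsilon$ is bounded on $L^2$ and on $H^n$, the norm of $E$ on both spaces is at most some $\lambda$ that tends to $0$ with $\epsilon$. If $u\in L^2$ is a probability density, then $P_0u$ is the convolution of $\psi$ with a probability density. Hence $0\leq P_0u\leq D$, $\|P_0u\|_2\leq\sqrt D$, and $\|P_0u\|_{H^n}\leq\|\psi\|_{H^n}$. We have
\[
P^ku=\sum_{i=0}^{k-1}E^iP_0P^{k-1-i}u+E^ku .
\]
Since $H^n$ embeds in $L^\infty$, we can fix $\epsilon$, depending only on $n$, such that $\lambda\leq1/4$ and the terms of the sum with $i\geq1$ add up to at most $D$ in absolute value. Then
\begin{equation}\label{eq:smooth}
\|Pu\|_2\leq\sqrt D+\tfrac14\|u\|_2,\qquad P^ku\leq2D+E^ku,\qquad\|E^ku\|_2\leq4^{-k}\|u\|_2 .
\end{equation}

\smallskip
\noindent\textbf{c. Spreading.} Let $\cD_t$ consist of the finitely supported laws of vectors $x$ in the unit ball that can be coupled with some $\tilde x$ such that $\|x-\tilde x\|\leq h$ and $\tilde x$ has a density $u$ with $\|u\|_2\leq2\sqrt D$. We drive $x$ and $\tilde x$ by the same noise, which halves their distance at each transition.

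By \eqref{eq:smooth}, $\|u\|_2\leq4\sqrt D$ implies $\|Pu\|_2\leq2\sqrt D$. Property (a) follows, by starting $\tilde x_0$ from the density $\psi$. If $\mu'\leq2\mu$, weighting a coupling for $\mu$ by $d\mu'/d\mu$ gives a coupling for $\mu'$ with density at most $2u$. This proves (b). For (c), if $x_{u_i}\in G_i$ then $\tilde x_{u_i}$ lies in the concentric ball of radius $2h$. These balls have total volume at most $Sv(2h)^n=10^{-n}/D$. By \eqref{eq:smooth} and the Cauchy--Schwarz inequality at each stage, the probability in (c) is at most
\[
2\cdot10^{-n}+\sum_{k\geq0}4^{-k}\cdot2\sqrt D\cdot\sqrt{10^{-n}/D}=2\cdot10^{-n}+\tfrac83\,10^{-n/2}<\tfrac18 .\qedhere
\]
\end{proof}

For given $n,M,L,R$, let $\Gap_{\rm mem}(T,S,W)$ be the supremum, over problems satisfying (H1) and (H2), of the infimum of the gap over runs with memory at most $S$ and work at most $W$. Define $\Gap_{\rm wid}(T,S,W)$ in the same way with width in place of memory.

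\begin{theorem}\label{th:main}
Let $n\geq3$ and $M\geq M_n$. There are an absolute constant $c>0$ and constants $C$ and $\bar S$, depending only on $n$ and $M$, such that the following holds. If $S\geq\bar S$ and $(TS)^4\leq W\leq2^{T/40}$, then
\[
c\,\frac{LRT\,S^{-2/n}}{(\log W)^{1+2/n}}\leq\Gap_{\rm wid}(T,S,W)\leq C\,\frac{LRT\,S^{-2/n}}{(\log W)^{1+2/n}} .
\]
If in addition $\log W\leq\sqrt S$, then
\[
c\,\frac{LRT\,S^{-2/n}}{\log W}\leq\Gap_{\rm mem}(T,S,W)\leq C\,\frac{LRT\,S^{-2/n}}{\log W} .
\]
The additional condition is only needed for the last inequality. All four inequalities remain true if the suprema are restricted to linear problems.
\end{theorem}

\begin{proof}
\textbf{a. Upper bounds.} Apply Theorem \ref{th:check} with $s=\lfloor\log W/(2\log(7nM^3))\rfloor$. Apply Theorem \ref{th:width} with the largest $s=2^I-1$ such that $2M^{2s}\leq\sqrt W$. In both cases the work is at most $W$ and, for large $\bar S$, we have $1\leq s\leq\log W\leq T$. Moreover $s$ is at least a constant multiple of $\log W$.

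\smallskip
\noindent\textbf{b. Lower bounds.} Take the data of Lemma \ref{lem:chain}, splitting a realization into copies if $M>M_n$. Let $X$ be the unit ball, let $x_0=0$, and let
\begin{equation}\label{eq:cost}
f_{tj}(x,y)=\tfrac12\|x\|^2+\|y-O_jx-b_j\|^2,
\end{equation}
with the additional term $\|y\|^2$ for $t=T$. The minimum of $\|y-z\|^2+\|y\|^2$ over $\R^n$ is $\|z\|^2/2$, attained at $y=z/2$. Since $\sum_jp_jO_j^\top b_j=0$, backward induction shows that $\cQ_t(x)-\|x\|^2$ is constant for $t\leq T$ and that the optimal chain is \eqref{eq:chain}. The constraint $y\in X$ can be dropped without changing these values. Assumption (H3) holds with $\sigma=1$.

Let $K=2\lceil8\log W\rceil\leq18\log W$. Put $S^*=S$ for runs of memory at most $S$, and $S^*=SK$ for runs of width at most $S$. The hypotheses give $T\geq40$, hence $\log W\geq21$, $S^*\leq W$, and $t_0\leq7+\frac13\log S^*\leq\log W$. Therefore $\lfloor(T-t_0)/K\rfloor\geq T/(40\log W)$. By Theorem \ref{th:lower} and Lemma \ref{lem:chain}, both applied with $S^*$, the gap is at least
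\[
\varepsilon_0=\frac{(S^*)^{-2/n}}{8\cdot60^2}\cdot\frac{T}{40\log W}.
\]

\smallskip
\noindent\textbf{c. Linear problems.} Let $\tilde X$ be a polytope between the balls of radii $1$ and $2$. Let $\tilde f_{tj}$ be a maximum of finitely many linearizations of $f_{tj}$ at points of $\tilde X\times\tilde X$, chosen so that $f_{tj}-\varepsilon_0/(2T)\leq\tilde f_{tj}\leq f_{tj}$ on that set. This linear problem satisfies (H2) with $R=2$ and $L=12$. Its optimal value is at least $\cQ_1(0)-\varepsilon_0/2$. Each of its fresh cuts is also fresh for the problem in \textbf{b}, so each of its runs is a run for that problem. Its gaps are therefore at least $\varepsilon_0/2$. Multiplying the states by $R/2$ and the costs by $LR/24$ gives both lower bounds.
\end{proof}

\begin{remark}
In the range of the theorem, the least work needed to guarantee a gap $\varepsilon$ satisfies
\[
\log W\asymp\frac{LRT}{\varepsilon S^{2/n}}\quad\text{for memory }S,\qquad
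\log W\asymp\Big(\frac{LRT}{\varepsilon S^{2/n}}\Big)^{n/(n+2)}\quad\text{for width }S .
\]
Since $c$ is absolute, the theorem also gives a curse of dimensionality for memory: guaranteeing a gap $\varepsilon$ requires $S\geq(cLRT/(\varepsilon\log W))^{n/2}$.
\end{remark}

\section{Application to inventory management}\label{sec:appli}

The lower bounds do not depend on the special dynamics of Lemma \ref{lem:chain}. We illustrate this on two elementary models.

\subsection{Quadratic holding and ordering costs}

Consider $n\geq1$ products. Let $x_t\in[-1,1]^n$ be the deviation of the stocks from their targets. Let the deviation $\xi_t$ of the demand from its mean be uniform on $\{-1,1\}^n$. The order then deviates from its nominal value by $x_t-x_{t-1}+\xi_t$. We take the stage cost
\[
\tfrac12\|x_{t-1}\|^2+\|x_t-x_{t-1}+\xi_t\|^2
\]
and the terminal cost $\|x_T\|^2$. As for \eqref{eq:cost}, the optimal chain is $x_t=(x_{t-1}-\xi_t)/2$ and $\sigma=1$.

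Let $\kappa=\lceil\log(8S)/n\rceil$. Given $x_t$, the state $x_{t+\kappa}$ is uniform on a grid of $2^{\kappa n}\geq8S$ points with spacing $2^{1-\kappa}$. A ball of radius $h=2^{-\kappa-1}\geq(8S)^{-1/n}/4$ contains at most one of them. By Remark \ref{rem:simple} and Theorem \ref{th:lower}, every run with memory at most $S$ and work at most $W$, where $W\geq2$, has gap at least
\[
\frac{(8S)^{-2/n}}{128}\Big\lfloor\frac{T-\kappa}{(\kappa+1)\lceil8\log W\rceil}\Big\rfloor .
\]
When $T$ is large compared with $\log S\log W$, this is within a factor $O(\log S)$ of the guarantee of Theorem \ref{th:check}. This holds in every fixed dimension, including the case of one product and two demand levels.

\subsection{A linear model with a sharp threshold}

Consider a perishable stock $x_t\in[0,1]$ with $x_0=1/3$. At each stage a delivery $\xi_t$, uniform on $\{0,1\}$, arrives and half of the stock is then lost, so that $x_t=(x_{t-1}+\xi_t)/2$. Let $N=2^k$ with $k\geq1$, and call $[i/N,(i+1)/N]$ cell $i$, for $i=0,\ldots,N-1$. The stage cost is $\varphi(x_{t-1})$, where $\varphi$ is affine on each cell and agrees with $x^2$ at the endpoints of the cells. This problem is linear and satisfies (H2) with $R=1$ and $L=4$.

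\begin{theorem}\label{th:threshold}
For this problem, each of $\cQ_1,\ldots,\cQ_T$ has exactly $N$ affine pieces. There is a run with gap $0$, memory at most $N+1$, and work $TN$. Every run with gap $0$ and memory $S<N$ has work
\[
W\geq\exp\Big(\frac14\Big(1-\frac SN\Big)^2\Big\lfloor\frac{T-k}{k+1}\Big\rfloor\Big).
\]
\end{theorem}

\begin{proof}
For $0\leq i<N/2$, delivery $j$ maps cells $2i$ and $2i+1$ into cell $i+jN/2$. By backward induction, $\cQ_t$ is affine on each cell. It is the sum of $\varphi$ and a convex function, so it has exactly $N$ pieces. Pieces $2i$ and $2i+1$ of $\cQ_t$ are each obtained in one step from pieces $i$ and $i+N/2$ of $\cQ_{t+1}$. The latter two can be deleted in the second of these steps. This gives a run with memory at most $N+1$ and work $TN$.

For the lower bound, we use Lemma \ref{lem:key} with $\delta=0$, taking for $\cG$ the interiors of the cells. For a fresh cut $\gamma$ with delivery $j$, the function $x\mapsto r_\gamma(x,(x+j)/2)$ is nonnegative and equals $\varphi$ minus an affine function. Its zeros therefore lie in one cell. Since $x_0=1/3$, no state is a dyadic rational. Hence every territory lies in the interior of a cell.

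Given $x_t=x$, the state $x_{t+k}$ is uniform on the points $(x+i)/N$, $0\leq i<N$. By Remark \ref{rem:simple}, the chain is spreading with $\omega=S/N$, $\kappa=t_0=k$, and $q=(1-S/N)/2$. Let $m=\lfloor(T-k)/(k+1)\rfloor$, which we may assume positive. If the gap is $0$, then $\varrho=0$ by Lemma \ref{lem:walk}(ii) and the last statement of Lemma \ref{lem:key}. Since $1-q-\omega=q$, inequality \eqref{eq:key} gives $\ln W\geq mq\ln\frac1{1-q}\geq mq^2$.
\end{proof}

For example, let $N$ be the power of two in $[2T,4T)$. The problem has size polynomial in $T$ and is solved with fewer than $4T^2$ cuts using memory $N+1$. With memory $0.99N$, finite convergence is still possible by Lemma \ref{lem:derive}, but it takes $\exp(\Omega(T/\log T))$ steps under every cut selection strategy.

\section{Conclusion}

We determined, up to constant factors, the best accuracy that cut-based decomposition methods can guarantee with a given number of stored cuts and a given number of computed cuts, for a total budget and for a budget per stage. Recomputation can make up for a small pool, but only at an exponential price. Multicut approximations and aggregation do not change this. For linear programs, a strategy can preserve finite convergence and still turn a polynomial computation into a superpolynomial one by storing one percent fewer cuts.

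Our bounds concern the lower bound certified by valid affine cuts. They do not restrict statistical estimates of the optimal value, or methods that keep an unlimited archive of cuts and only limit the size of the subproblems. Two questions remain open: removing the factor $\log S$ for $n\leq2$, and attaining the bound of Theorem \ref{th:width} without knowledge of the cost-to-go functions.

\begin{thebibliography}{99}

\bibitem{aafm} R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. \emph{ACM Trans. Algorithms}, 18(4), 2022.

\bibitem{barros} P. Barros, V. Guigues, J. Liang, and R. D. C. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

\bibitem{birge} J. R. Birge. Decomposition and partitioning methods for multistage stochastic linear programs. \emph{Oper. Res.}, 33:989--1007, 1985.

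\bibitem{birgelouv} J. R. Birge and F. V. Louveaux. A multicut algorithm for two-stage stochastic linear programs. \emph{European J. Oper. Res.}, 34:384--392, 1988.

\bibitem{dematos} V. L. de Matos, A. B. Philpott, and E. C. Finardi. Improving the performance of stochastic dual dynamic programming. \emph{J. Comput. Appl. Math.}, 290:196--208, 2015.

\bibitem{drinfeld} V. G. Drinfeld. Finitely additive measures on $S^2$ and $S^3$, invariant with respect to rotations. \emph{Funct. Anal. Appl.}, 18:245--246, 1984.

\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10:227--236, 1974.

\bibitem{efroni} Y. Efroni, N. Merlis, M. Ghavamzadeh, and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261, 1960.

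\bibitem{guigues17} V. Guigues. Dual dynamic programming with cut selection: convergence proof and numerical experiments. \emph{European J. Oper. Res.}, 258:47--57, 2017.

\bibitem{gb} V. Guigues and M. Bandarra. Single cut and multicut SDDP with cut selection for multistage stochastic linear programs: convergence proof and numerical experiments. arXiv:1902.06757, 2019.

\bibitem{lan} G. Lan. Complexity of stochastic dual dynamic programming. \emph{Math. Program.}, 191:717--754, 2022.

\bibitem{leclere} V. Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

\bibitem{lengauer} T. Lengauer and R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. \emph{J. ACM}, 29:1087--1130, 1982.

\bibitem{lv} E. Lindenstrauss and P. P. Varj\'u. Random walks in the group of Euclidean isometries and self-similar measures. \emph{Duke Math. J.}, 165:1061--1127, 2016.

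\bibitem{margulis} G. A. Margulis. Some remarks on invariant means. \emph{Monatsh. Math.}, 90:233--235, 1980.

\bibitem{paultarjan} W. J. Paul and R. E. Tarjan. Time-space trade-offs in a pebble game. \emph{Acta Inform.}, 10:111--115, 1978.

\bibitem{pereira} M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Math. Program.}, 52:359--375, 1991.

\bibitem{pfeiffer} L. Pfeiffer, R. Apparigliato, and S. Auchapt. Two methods of pruning Benders' cuts and their application to the management of a gas portfolio. INRIA research report, 2012.

\bibitem{ren} L. Ren and S. Devadas. Proof of space from stacked expanders. In \emph{Theory of Cryptography Conference}, 2016.

\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{rusz} A. Ruszczy\'nski. Parallel decomposition of multistage stochastic programming problems. \emph{Math. Program.}, 58:201--228, 1993.

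\bibitem{savage} J. E. Savage and S. Swamy. Space-time trade-offs on the FFT algorithm. \emph{IEEE Trans. Inform. Theory}, 24:563--568, 1978.

\bibitem{shapiro} A. Shapiro. Analysis of stochastic dual dynamic programming method. \emph{European J. Oper. Res.}, 209:63--72, 2011.

\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{sullivan} D. Sullivan. For $n>3$ there is only one finitely additive rotationally invariant measure on the $n$-sphere defined on all Lebesgue measurable subsets. \emph{Bull. Amer. Math. Soc.}, 4:121--123, 1981.

\bibitem{zhangsun} S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. \emph{Math. Program.}, 196:935--985, 2022.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
We pack Macbeath regions and count them through a volume product, a technique from polytope approximation; see \cite{aafm}. By scaling, assume $L=R=1$. It suffices to find, for $0<\delta\leq1$, a cover of the unit ball by $O(\delta^{-n/2})$ simplices with tolerance at most $\delta$. Implied constants depend only on $n$.

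Put $G=g+\frac12\|\cdot\|^2$ and
\[
\Delta_\beta(v)=G(\beta+v)+G(\beta-v)-2G(\beta),\qquad E_\beta=\{v:\Delta_\beta(v)\leq\delta\}.
\]
The function $\Delta_\beta$ is convex and even, it vanishes at $0$, and $\Delta_\beta(v)\geq\|v\|^2$. So $E_\beta$ is a symmetric convex body contained in the unit ball. Fix a subgradient $x_\beta$ of $G$ at $\beta$ and put $d_\beta(v)=G(\beta+v)-G(\beta)-\langle x_\beta,v\rangle\geq0$. Since $d_\beta(v)+d_\beta(-v)=\Delta_\beta(v)$, we have $0\leq d_\beta\leq\delta$ on $E_\beta$. Every simplex in $\beta+E_\beta$ thus has tolerance at most $\delta$ for $G$, and hence for $g$. By John's theorem, one of these simplices contains $\beta+n^{-3/2}E_\beta$. Let $\lambda=n^{-3/2}/7$.

\smallskip
\noindent\textbf{a. A maximal packing gives a cover.} Suppose that $b=\beta+\lambda v=\beta'+\lambda v'$ with $v\in E_\beta$ and $v'\in E_{\beta'}$. The points $b$ and $b\pm v'/2$ lie in $\beta'+E_{\beta'}$, so $\Delta_b(v'/2)\leq2\delta$. For any $w$,
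\[
\beta\pm\frac w{1+\lambda}=\frac{(b\pm w)+\lambda(\beta-v)}{1+\lambda},\qquad G(b)\leq(1-\lambda)G(\beta)+\lambda G(\beta+v).
\]
By convexity, these relations give
\[
\Delta_\beta\Big(\frac w{1+\lambda}\Big)\leq\frac{\Delta_b(w)+2\lambda\Delta_\beta(v)}{1+\lambda}.
\]
For $w=v'/2$ the right-hand side is at most $2\delta$. Hence $v'\in4(1+\lambda)E_\beta\subseteq6E_\beta$, and $\beta'\in\beta+7\lambda E_\beta=\beta+n^{-3/2}E_\beta$. Consider a family of points $\beta$ in the unit ball for which the sets $\beta+\lambda E_\beta$ are pairwise disjoint. If it is maximal, the associated simplices cover the unit ball. It remains to show that every such family has $O(\delta^{-n/2})$ members.

\smallskip
\noindent\textbf{b. A volume product.} Let $K_\beta$ be the $\delta$-subdifferential of $G$ at $\beta$. The support function of $K_\beta-x_\beta$ at $v$ is $\inf_{t>0}(d_\beta(tv)+\delta)/t\geq0$; see \cite[Section 23]{rock}. Suppose that $\max_{x,x'\in K_\beta}\langle x-x',v\rangle<\delta$. Then $d_\beta(tv)+\delta<\delta t$ for some $t$. This forces $t>1$ and $d_\beta(v)\leq d_\beta(tv)/t<\delta$. The same holds for $-v$, so $v/2\in E_\beta$.

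As $E_\beta$ is bounded, $K_\beta$ has nonempty interior. By John's theorem, $x+\mathcal E\subseteq K_\beta\subseteq x+n\mathcal E$ for some point $x$ and some ellipsoid $\mathcal E$ centered at the origin. Then $E_\beta$ contains $\delta/(4n)$ times the polar of $\mathcal E$. It follows that $\vol(E_\beta)\vol(K_\beta)=\Omega(\delta^n)$.

\smallskip
\noindent\textbf{c. Counting.} Let $\mathcal A$ be the set of pairs $(b,x)$ such that $\|b\|\leq2$ and $x$ is a $3\delta$-subgradient of $G$ at $b$. Let $x\in K_\beta$ and $v\in E_\beta$. The function $G-G(\beta)+\delta-\langle x,\cdot-\beta\rangle$ is nonnegative, and its values at $\beta\pm v$ add up to at most $3\delta$. Hence $(\beta+v,x)\in\mathcal A$. So $\mathcal A$ contains the disjoint sets $(\beta+\lambda E_\beta)\times K_\beta$, each of volume $\Omega(\delta^n)$.

For $(b,x)\in\mathcal A$, put $z=b+x$. The subgradient inequality at distance one from $b$ gives $\|x\|\leq7$, so $\|z\|\leq9$. Moreover, $b$ minimizes the strongly convex function $G+\frac12\|\cdot-z\|^2$ within $3\delta$. Given $z$, the point $b$ thus lies in a ball of radius $\sqrt{6\delta}$ around the minimizer. The map $(b,x)\mapsto(b,z)$ preserves volume, so $\vol(\mathcal A)=O(\delta^{n/2})$. The family therefore has $O(\delta^{-n/2})$ members.
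\end{proof}

\end{document}
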